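# The price of an unknown covariance in classification with missing values

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the covariance matrix $\Sigma$ is known, pattern-by-pattern linear discriminant analysis (LDA) classifies incomplete inputs with excess risk $O(\sqrt{\rho d/n})$ for $n$ large enough. Here $\rho$ bounds the ratio of the largest variance to the smallest eigenvalue of $\Sigma$. We study the case where $\Sigma$ must be learned. Consider two balanced Gaussian classes whose training and test entries are missing independently and completely at random, with probability $\eta$ bounded away from $1$. If $\rho\log(2+\eta\rho)$ is at most a small constant times $d$, we prove that the minimax excess risk is of order
$$1\wedge\Big(\sqrt{d/n}+\eta\rho\, d/n\Big),$$
with no logarithmic gap. Learning therefore requires about $(1+\eta\rho)d$ observations. In comparison, order $d$ suffices with complete data or a known covariance, and operator-norm bounds for covariance estimation give $\rho^2d$. The lower bound comes from a model with many discriminant directions, each of which is rarely visible. The upper bound comes from an exponential-time estimator of the covariance submatrices of most patterns. Both bounds are explicit in $\eta$.

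**Keywords:** missing values, linear discriminant analysis, minimax lower bound, condition number, missing completely at random (MCAR).

**Notations.** The letters $c,C$ denote positive universal constants that may change from line to line, and $\lesssim,\asymp$ hide such constants. We write $\wedge$ and $\vee$ for minimum and maximum. For $T\subset[d]=\{1,\dots,d\}$, $x_T$ is a subvector and $A_T$ is a principal submatrix. Vectors and matrices indexed by $T$, including $A_T^{-1}=(A_T)^{-1}$, are padded with zeros when needed, so that $\mathbb R^T\subset\mathbb R^d$. We write $\langle x,y\rangle_A=x^\top Ay$ and $\|x\|_A^2=x^\top Ax$. The symbol $\preceq$ is the Loewner order, and $\|A\|$ is the operator norm.

## 1 Preliminaries on linear discriminant analysis

The task is to predict a label $Y\in\{-1,1\}$ from an input $X\in\mathbb R^d$ in the following model.

**Assumption 1 (Balanced LDA).** The label $Y$ is uniform, and $X\mid Y=y\sim\mathcal N(\mu_y,\Sigma)$ with $\Sigma$ positive definite.

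**Assumption 2 (Conditioning).** For a given $\rho\ge1$, $\max_j\Sigma_{jj}\le\rho\,\lambda_{\min}(\Sigma)$.

The means are unrestricted. With complete inputs, Assumption 2 plays no role: the Bayes classifier is a halfspace, and empirical risk minimization has excess risk $O(\sqrt{d/n})$ for every $\Sigma$. This reflects the invariance of the problem under linear changes of coordinates, which missing values destroy.

## 2 Prediction with incomplete inputs

**Setting.** Let $M\in\{0,1\}^d$ be the missing pattern, and let $T=\mathrm{obs}(M)=\{j:M_j=0\}$. We also call $T$ the pattern.

**Assumption 3 (Bernoulli MCAR).** The vector $M$ is independent of $(X,Y)$, and its coordinates are independent Bernoulli variables with parameter $\eta\in[0,1)$.

We denote by $\pi$ the law of $T$ and by $\mathbb E_\pi$ the average over $T$ alone. We set
$$p=1-\eta,\qquad\theta=\eta/p,\qquad\kappa=1+\theta\rho .$$
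Note that $1/p\le\kappa\le\rho/p$.

A classifier $h$ has risk $L(h)=\mathbb P(h(X_T,T)\ne Y)$. The Bayes classifier is
$$h^\star(x_T,T)=\operatorname{sign}\Big((\mu_1-\mu_{-1})_T^\top\,\Sigma_T^{-1}\big(x-\tfrac12(\mu_1+\mu_{-1})\big)_T\Big).\tag{1}$$
The learner knows $\eta$ and $\rho$, and receives $n$ independent copies of $(X_T,T,Y)$. We study
$$\mathcal R_n(d,\rho,\eta)=\inf_{\widehat h}\ \sup_{\mu_1,\mu_{-1},\Sigma}\ \big\{\mathbb E L(\widehat h)-L(h^\star)\big\},$$
where the supremum runs over the models satisfying Assumptions 1–3.

**Problem.** Formula (1) involves $2^d$ inverse submatrices, and the test pattern has typically never been seen in training. The question is how many observations are needed to predict well on most patterns.

### 2.1 (Known covariance) Pattern-by-pattern LDA

Reyero Lobo (2023, Theorem 3.12) introduces the ratio in Assumption 2. He plugs coordinatewise means and the true $\Sigma$ into (1), and obtains an excess risk $O(\sqrt{\rho d/n})$ for $n$ large enough, with a constant independent of $\eta$. The result also appears in Reyero Lobo et al. (2024, Theorem 5.6). These are the closest works to ours, and the bound in both requires $\Sigma$ to be known.

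Minimax rates with incomplete test points are available in other models. Ayme et al. (2022) treat regression with pattern-specific parameters, and Sell et al. (2024) treat nonparametric classification.

### 2.2 (Unknown covariance) Estimation with missing values

Cai and Zhang (2019) obtain optimal rates for sparse LDA with incomplete training data, complete test points and a bounded condition number. For regression coefficients, Wang et al. (2019) and Risebrow and Berrett (2026) study how an unknown covariance changes the dependence on the observation rate. These optimality results treat the extreme eigenvalues as constants.

Lounici (2014) and Abdalla (2023) estimate $\Sigma$ in operator norm from incomplete data. To control (1) with such a bound, one divides it by $\lambda_{\min}(\Sigma)$. At fixed $\eta$, even when $\lambda_{\max}(\Sigma)\asymp\max_j\Sigma_{jj}$, the resulting worst-case relative error bound is $\rho\sqrt{d/n}$. It is informative only for $n\gtrsim\rho^2d$.

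## 3 Contributions to LDA with an unknown covariance

### 3.1 Introduction

The lower bound needs the dimension to be large compared with $\rho$.

**Assumption 4 (Dimension).** $(1-\eta)^2d\ge C_\star\,\rho\log(2+\eta\rho)$, where $C_\star$ is a sufficiently large universal constant.

**Theorem 3.1 (Minimax rate).** *Under Assumptions 1–4,*
$$\mathcal R_n(d,\rho,\eta)\asymp1\wedge\left(\sqrt{\frac dn}+\frac{\eta}{1-\eta}\cdot\frac{\rho d}{n}\right)$$
*in each of the following cases:*

1. *for all $n\ge1$ and $\eta\le\eta_0<1$, with constants depending only on $\eta_0$;*
2. *for all $\eta<1$ and $(1-\eta)^2n\ge C(1+\eta\rho)d$, with universal constants.*

*Proof.* See Appendix D. □

In the first case, reaching a small excess risk $\varepsilon$ takes a sample size of order $d/\varepsilon^2+\eta\rho d/\varepsilon$. The second term requires both missing values and an unknown covariance. If $\Sigma$ is known, standard empirical risk minimization over the means gives $O(\sqrt{d/n})$ for every $\rho$ (Appendix C.5).

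At fixed $\eta\in(0,1)$, Assumption 4 is necessary up to logarithmic factors. Indeed, writing the inverse in (1) with the adjugate makes $h^\star$ the sign of a polynomial of degree at most $d+1$ in $O(d^2)$ parameters. Lemma A.1 then gives $\mathcal R_n\lesssim d\sqrt{\log(2d)/n}$ for every $\rho$.

### 3.2 (Lower bound) Directions that are rarely visible

**Theorem 3.2 (Lower bound).** *Under Assumptions 1–4, for every $n\ge1$,*
$$\mathcal R_n(d,\rho,\eta)\gtrsim1\wedge\left(\sqrt{\frac dn}+\min\left\{\sqrt{\frac{\eta\rho d}{n}},\ \frac{\eta\rho d}{(1-\eta)n}\right\}\right).$$

*Proof.* See Appendix B. □

Here is the construction for $\eta=1/2$. About $\rho$ coordinates, called *carriers*, contain the label at amplitude $\rho^{-1/2}$. Each carrier is blurred by the normalized sum of its own $\log_2\rho$ *key* coordinates. The blur can be subtracted only when the whole key is observed, which has probability about $1/\rho$. These key events are the tribes of Ben-Or and Linial (1985).

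A constant fraction of test points have exactly one readable carrier. Denoising that carrier requires its own regression on about $d/2$ other coordinates. Only about $n/\rho$ training points make it readable, which forces $n\gtrsim\rho d$. The proof must also account for the information that leaks through incomplete keys.

### 3.3 (Upper bound) Estimating the covariance of most patterns

For an estimator $\widehat\Sigma_T$ of $\Sigma_T$, let $\mathrm{err}_T=\|\Sigma_T^{-1/2}\widehat\Sigma_T\Sigma_T^{-1/2}-I_T\|$, with $\mathrm{err}_\emptyset=0$.

**Proposition 3.3 (Covariance of a random pattern).** *Consider $4N$ independent draws from $\mathcal N(\mu,\Sigma)$, masked as in Assumption 3, with $\mu$ and $\Sigma$ unknown. Under Assumption 2, if $(1-\eta)^2N\ge Cd$, there are estimators $(\widehat\Sigma_T)_{T\subset[d]}$ such that*
$$\mathbb E\,\mathbb E_\pi\big[1\wedge\mathrm{err}_T^2\big]\lesssim\frac{\kappa\,\big(d+\kappa\log(N/d)\big)}{N}.$$

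*Proof.* See Appendices C.1–C.4. □

**Theorem 3.4 (Upper bound).** *Under Assumptions 1–3, if $(1-\eta)^2n\ge Cd$, then*
$$\mathcal R_n(d,\rho,\eta)\lesssim\sqrt{\frac dn}+\frac{\kappa\,(d+\kappa\log\kappa)}{n}.$$

*Proof.* See Appendix C.5. □

Inverse probability weighting can pay a factor $\kappa$ in variance for each of the two directions in $a^\top\Sigma b$. Our estimator pays it for $a$ only. The cost of $b$ is $b^\top Vb$, where $V=(\mathbb E_\pi W_T)^{-1}$ and $W_T$ approximates $\Sigma_T^{-1}$. Some directions are expensive, but the total cost over a test pattern has mean
$$\mathbb E_\pi\operatorname{tr}(VW_T)=d .$$
Lemma C.2 combines the two directions without bias, although they are observed through the same mask. The weights $W_T$ are learned in successive rounds, each of which halves a regularization parameter.

**Related techniques.** The correction in Lemma C.2 is in the spirit of augmented inverse probability weighting (Robins et al., 1994). Its analysis resembles the discrete Skorokhod isometry (Privault, 2008). Imputation followed by reweighting is used for regression by Risebrow and Berrett (2026). Successive refinement of a spectral approximation appears in Li et al. (2013) and Kamath et al. (2019). Uniform control of medians by VC dimension appears in Depersin (2020).

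### 3.4 (Uniform bounds) The rate $\sqrt{\rho d/n}$

The bound recalled in Section 2.1 does not depend on $\eta$. The same expression is the exact worst case for an unknown covariance, over the following range of missingness probabilities.

**Corollary 3.5 (Worst missingness probability).** *If $\rho\ge C$ and $4\rho d\le n\le c\,d^2/\log\rho$, then*
$$\sup_{0\le\eta\le1-\sqrt{\rho d/n}}\mathcal R_n(d,\rho,\eta)\asymp\sqrt{\frac{\rho d}{n}}.$$

*Proof.* See Appendix D. □

In this range of $n$, no bound that is independent of $\eta$ can improve on $\sqrt{\rho d/n}$ when $\Sigma$ is unknown.

## 4 Conclusion

At a fixed missingness probability in $(0,1)$, and for $\rho$ up to order $d/\log d$, an unknown covariance multiplies the sample size needed for a fixed small excess risk by a factor of order $\rho$.

Two questions remain open. When $\eta\to1$ and $(1-\eta)^2n\ll(1+\eta\rho)d$, we do not have a matching upper bound. Also, our estimator uses nets and averages over all patterns, so we do not know whether the rate is attainable in polynomial time.

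## A Inequalities

The first three lemmas are classical.

**Lemma A.1 (VC bounds).** *Suppose that $f(z,\cdot)$ is a polynomial of degree at most $\Delta$ on $\mathbb R^k$ for every $z$. Then the sets $\{z:f(z,w)>0\}$, $w\in\mathbb R^k$, have VC dimension $O(k\log(2\Delta))$.*

*For a class of VC dimension at most $v$, the largest deviation between empirical and true probabilities on $m$ i.i.d. points has mean $O(\sqrt{v/m})$. It exceeds its mean by $t$ with probability at most $e^{-2mt^2}$.*

See Goldberg and Jerrum (1995) and Vershynin (2018, Section 8.3). The last statement is the bounded differences inequality.

**Lemma A.2 (Median of means; Lugosi and Mendelson, 2019).** *Given $m$ i.i.d. variables of variance at most $s^2$ and $1\le y\le cm$, a median-of-means estimator has error at most $Cs\sqrt{y/m}$ with probability at least $1-e^{-y}$.*

**Lemma A.3 (Monotone coupling; Harris, 1960; Strassen, 1965).** *If a family $\mathcal A$ of subsets of $[d]$ is closed under supersets and $\pi(\mathcal A)>0$, there is a coupling $S\subset S'$ with $S\sim\pi$ and $S'\sim\pi(\cdot\mid\mathcal A)$.*

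**Lemma A.4 (Gaussian quadratic forms).** *Let $Z\sim\mathcal N(\nu,\Sigma)$ and $\Gamma=\Sigma+\nu\nu^\top$. For every matrix $B$,*
$$\mathbb E(Z^\top BZ)^2\le\operatorname{tr}(B\Gamma)^2+2\|\Gamma^{1/2}B\Gamma^{1/2}\|_F^2 .$$
*In particular, $\mathbb E\langle a,Z\rangle^2\langle b,Z\rangle^2\le3\|a\|_\Gamma^2\|b\|_\Gamma^2$.*

*Proof.* Symmetrizing $B$ does not increase the right side. For symmetric $B$, the variance equals $2\operatorname{tr}(B\Gamma B\Gamma)-2(\nu^\top B\nu)^2$. □

**Lemma A.5 (Binomial bounds).** *If $B\sim\mathcal B(m,q)$ with $q>0$, then*
$$\mathbb E\frac{\mathbf 1_{B>0}}B\le\frac2{(m+1)q},\qquad\mathbb E\frac{m-B}{B+1}\le\frac{1-q}q .$$

*Proof.* Use $1/b\le2/(b+1)$ for $b\ge1$, together with $\binom mb\frac1{b+1}=\frac1{m+1}\binom{m+1}{b+1}$ and $\binom mb\frac{m-b}{b+1}=\binom m{b+1}$. □

## B Proofs of Section 3.2 (Lower bound)

### B.1 The cost of the means

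Assumption 4 gives $pd\ge8$. Take $\Sigma=I$ and $\mu_{\pm1}=\pm\mu$, with the prior $\mu\sim\mathcal N(0,\gamma^2I)$.

Given the data, the $\mu_j$ are independent with laws $\mathcal N(m_j,s_j^2)$. If coordinate $j$ was observed $N_j$ times, then
$$\mathbb Em_j^2=\mathbb E\frac{N_j\gamma^4}{1+N_j\gamma^2}\le np\gamma^4 .$$
Given the data and the test label, the test coordinates are independent with laws $\mathcal N(Ym_j,1+s_j^2)$. Hence, with $\Phi$ the standard Gaussian distribution function, every learner has average risk at least
$$\mathbb E\,\Phi(-\|m_T\|)\ge\tfrac12-\gamma^2p\sqrt{nd}.$$

On the other hand, $\|\mu_T\|^2$ has mean $\gamma^2pd$ and second moment at most $4(\gamma^2pd)^2$. By the Paley–Zygmund inequality, it exceeds half its mean with probability at least $1/16$. If $\gamma^2pd\le1$, the average Bayes risk is therefore at most $\frac12-c\gamma\sqrt{pd}$.

Choosing $\gamma^2=c'/(p(n\vee d))$ with $c'$ small gives $\mathcal R_n\gtrsim1\wedge\sqrt{d/n}$. This proves Theorem 3.2 when $\eta\rho<24$. From now on, assume $\eta\rho\ge24$.

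### B.2 The construction

Set $\sigma^2=3/\rho$. Let $m$ be the smallest positive integer such that $\bar\eta:=\eta^m\le1/2$. Then $m\le2/p$ and $\eta/2\le\bar\eta\le\eta$.

Let $\ell$ be the largest integer such that $q:=(1-\bar\eta)^\ell\ge\sigma^2/\bar\eta$, and let $k=\lceil1/(pq)\rceil$. Then
$$\frac{\sigma^2}{\bar\eta}\le q\le\frac{2\sigma^2}{\bar\eta}\le\frac12,\qquad1\le\ell\lesssim\frac{\log(\eta\rho)}\eta,\qquad k\asymp\frac{\eta\rho}p .$$
By Assumption 4, $k(1+\ell m)\le d/2$.

Fix an integer $1\le r\le1/p$, and set $D=\lfloor d/(2r)\rfloor$ and $p_r=1-\eta^r$. Then $D\ge d/(4r)$ and $p_r\ge rp/2$, so $Dp_r\ge1$. Let $\gamma>0$ satisfy $\gamma^2D\le1/32$.

Let $F=(F_g)_{g\le D}$ and $(U_{ib})_{i\le k,b\le\ell}$ consist of independent standard Gaussian variables, independent of $Y$. For $\omega\in\{-1,1\}^{k\times D}$ with rows $\omega_i$, define the coordinates of $X$ as follows. Each occurrence of "noise" is a new independent standard Gaussian variable.

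- **Factors.** For each $g$, there are $r$ coordinates $F_g+\text{noise}$.
- **Keys.** For each $(i,b)$, there are $m$ coordinates $U_{ib}+\sigma\cdot\text{noise}$.
- **Carriers.** For each $i$, there is one coordinate
$$\ell^{-1/2}\sum_{b}U_{ib}+\sigma\big(Y+\gamma\langle\omega_i,F\rangle+\text{noise}\big).$$
- All remaining coordinates are noise.

The within-class covariance dominates $\sigma^2I$ and has diagonal at most $3$. Assumptions 1 and 2 therefore hold.

Fix a pattern $T$. From each observed carrier, subtract the conditional mean of $\ell^{-1/2}\sum_bU_{ib}$ given the observed keys, and divide by $\sigma$. This invertible transformation does not depend on $\omega$. It produces
$$R_i=Y+\gamma\langle\omega_i,F\rangle+\xi_i,\qquad\xi_i\sim\mathcal N(0,v_i).$$
The $\xi_i$ are independent of each other, of $(Y,F)$ and of the observed coordinates that are not carriers.

Given $j$ observed copies, $U_{ib}$ has conditional variance $\sigma^2/(\sigma^2+j)$. Let $t_i\sim\mathcal B(\ell,\bar\eta)$ count the indices $b$ with no observed copy. Then $v_i\ge1+t_i/(\ell\sigma^2)$, and $v_i\le2$ when $t_i=0$.

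Call carrier $i$ *readable* if it is observed and $t_i=0$. This has probability $pq$. Set $J_i=1/v_i$ if the carrier is observed, and $J_i=0$ otherwise. The $J_i$ are independent, and Lemma A.5 gives
$$\mathbb E_\pi[J_i\mathbf 1_{i\text{ not readable}}]\le\frac{2p\sigma^2}{\bar\eta}\le2pq,\qquad\mathbb E_\pi J_i\le3pq\le\frac6k.\tag{2}$$

Let $\mathcal E_i$ be the event that $i$ is the only readable carrier and $\sum_{j\ne i}J_j\le8$. No other carrier is readable with probability $(1-pq)^{k-1}\ge1/4$. Conditionally on this, (2) bounds the mean of $\sum_{j\ne i}J_j$ by $4pq(k-1)\le4$. Markov's inequality gives
$$\pi(\mathcal E_i)\ge\frac1{8k}.\tag{3}$$
The events $\mathcal E_i$ are disjoint. They are independent of the set $G(T)\subset[D]$ of factors that have an observed copy.

### B.3 The signs are hard to learn

**Lemma B.1.** *If $\omega$ and $\omega'$ differ only at $(i,g)$, the Kullback–Leibler divergence between the laws of one training observation is $O(\gamma^2p_r/k)$.*

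*Proof.* Revealing more variables can only increase the divergence. Reveal all $F_{g'}$ with $g'\ne g$, and reveal $F_g$ as well when $g\in G(T)$.

If $g\in G(T)$, the divergence given $T$ is $2\gamma^2J_i$.

Otherwise, after subtracting known terms and rescaling, the observed carriers have law $\mathcal N(0,I+uu^\top)$, where $u_j=\gamma\omega_{jg}\sqrt{J_j}$. Under $\omega'$, the vector $u$ is replaced by the vector $u'$ obtained by changing the sign of $u_i$. The divergence is
$$\frac{\|u\|^4-\langle u,u'\rangle^2}{2(1+\|u\|^2)}\le2\gamma^4J_i\sum_{j\ne i}J_j .$$

Averaging over $T$ with (2) gives $O(\gamma^2(p_r+\gamma^2)/k)$. Finally, $\gamma^2\le1/D\le p_r$. □

### B.4 Good prediction reveals the signs

Let $\mathrm{Exc}_\omega(h,T)$ be the excess risk of $h$ under $\omega$, conditionally on the test pattern $T$.

**Lemma B.2.** *Let $T\in\mathcal E_i$, and let $\omega,\omega'$ agree outside row $i$. Every classifier $h$ satisfies*
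$$\mathrm{Exc}_\omega(h,T)+\mathrm{Exc}_{\omega'}(h,T)\gtrsim\gamma^2\,\#\{g\in G(T):\omega_{ig}\ne\omega'_{ig}\}.$$

*Proof.* Let $W$ collect all observed coordinates other than $R_i$, after the transformation above. The law of $(Y,F,W)$ is the same in both models. Write $W=Y\mu_W+W^\circ$, where $W^\circ\sim\mathcal N(0,A)$ is independent of $Y$. The vector $\mu_W$ equals $1$ on the carriers and $0$ elsewhere. By Cauchy–Schwarz, every vector $z$ satisfies
$$\langle z,\mu_W\rangle^2\le\Big(\sum_jJ_j\Big)\Big(\sum_jv_jz_j^2\Big)\le8\|z\|_A^2,\tag{4}$$
where the sums run over the observed carriers other than $i$. Thus $\mu_W^\top A^{-1}\mu_W\le8$. Half the log-odds of $Y$ given $W$ is $\lambda(W)=\mu_W^\top A^{-1}W$.

*The Bayes rules.* Write $\mathbb E[\gamma\langle\omega_i,F\rangle\mid W^\circ]=\langle z,W^\circ\rangle$. Then $\|z\|_A^2\le\gamma^2D\le1/32$. Given $(Y,W)$,
$$R_i\sim\mathcal N\big(\alpha Y+\langle z,W\rangle,\ v\big),\qquad\alpha=1-\langle z,\mu_W\rangle .$$
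Here $v\in[1,3]$, and $\alpha\in[1/2,3/2]$ by (4). It follows that
$$\mathbb E[Y\mid W,R_i]=\tanh\Big(\frac\alpha v\big(R_i-t(W)\big)\Big),\qquad t(W)=\langle z,W\rangle-\frac v\alpha\lambda(W).$$
Define $z'$ and $t'$ in the same way for $\omega'$.

*Separation of the risks.* Let $\mathcal K$ be the event that $|\langle z,W\rangle|$, $|\langle z',W\rangle|$ and $|\lambda(W)|$ are all at most a constant $K$. These variables have bounded second moments, so $\mathbb P(\mathcal K^c)\lesssim K^{-2}$.

Recall that the excess risk equals $\mathbb E\big[\,|\mathbb E[Y\mid W,R_i]|\,\mathbf 1_{h\ne h^\star}\big]$. When $R_i$ lies between $t(W)$ and $t'(W)$, the two Bayes rules disagree, so $h$ disagrees with one of them. On $\mathcal K$, this interval is contained in $[-7K,7K]$, where both conditional densities of $R_i$ given $W$ are bounded below. The sum of the two excess risks is therefore at least
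$$c_K\,\mathbb E\Big[\mathbf 1_{\mathcal K}\int_{t\wedge t'}^{t\vee t'}\big(|s-t|\wedge|s-t'|\big)\,ds\Big]=\frac{c_K}4\,\mathbb E\big[\mathbf 1_{\mathcal K}(t-t')^2\big],$$
where $c_K>0$ depends only on $K$.

Every linear form $f$ satisfies $\mathbb Ef(W)^4\le3(\mathbb Ef(W)^2)^2$. By Cauchy–Schwarz, for a large universal $K$, the last expectation is at least $\frac12\mathbb E(t-t')^2$.

*Separation of the thresholds.* Let $\Xi$ be the vector of observed factor coordinates. It is a subvector of $W^\circ$. The covariance of $\lambda(W^\circ)$ with $W^\circ$ is $\mu_W$, which vanishes on these coordinates. Hence $\mathbb E[\lambda(W)\mid\Xi]=0$, and
$$\mathbb E[t-t'\mid\Xi]=\gamma\big\langle\omega_i-\omega_i',\ \mathbb E[F\mid\Xi]\big\rangle .$$
The variables $\mathbb E[F_g\mid\Xi]$ are independent and centered. They have variance at least $1/2$ for $g\in G(T)$. Jensen's inequality completes the proof. □

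### B.5 Proof of Theorem 3.2

We follow Assouad's method. Draw $\omega$ uniformly, and take
$$\gamma^2=c\,\Big(\frac1D\wedge\frac k{np_r}\Big)$$
with $c$ small. By Lemma B.1 and Pinsker's inequality, any estimator of $\omega_{ig}$ errs with probability at least $1/4$, even if it is given all the other signs.

Fix a learner $\widehat h$ and a pattern $T\in\mathcal E_i$. Keeping the other rows at their true values, let $\widehat\omega_i$ be a value of row $i$ that minimizes the excess risk of $\widehat h$ on $T$. It depends only on the data and the other rows. By minimality and Lemma B.2,
$$\mathbb E\,\mathrm{Exc}_\omega(\widehat h,T)\gtrsim\gamma^2\sum_{g\in G(T)}\mathbb P(\widehat\omega_{ig}\ne\omega_{ig})\ge\frac{\gamma^2|G(T)|}4 .$$
Averaging over $T$ and using (3) gives
$$\mathcal R_n\gtrsim\gamma^2Dp_r\gtrsim rp\wedge\frac{s^2}{rp},\qquad s:=\sqrt{\eta\rho d/n}.$$
If $s\le p$, take $r=1$ to get $\mathcal R_n\gtrsim s^2/p$. Otherwise, take $r=\lfloor(s\wedge1)/p\rfloor$ to get $\mathcal R_n\gtrsim s\wedge1$. Together with Appendix B.1, this proves the theorem. □

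## C Proofs of Section 3.3 (Upper bound)

Set $\delta=\kappa(d+\kappa\log(N/d))/N$. To prove Proposition 3.3 we may assume $\delta\le c$, since its left side is at most $1$. We split the observations into four batches of size $N$.

All selections below follow fixed measurable rules. If a step cannot be carried out because the preliminary estimates have failed, the procedure returns identity matrices.

### C.1 Preliminary estimates

**Lemma C.1.** *The first three batches give a centering vector $\widehat\mu$, a scalar rescaling and a matrix $\Gamma_0$ with the following properties. In the rescaled units, let $\nu=\mu-\widehat\mu$, $\Gamma=\Sigma+\nu\nu^\top$ and $\zeta=\nu^\top\Sigma^{-1}\nu$. Then $\mathbb E[1\wedge\zeta]\lesssim\delta$. Moreover, with probability $1-O(\delta)$, we have $\zeta\le1$ and*
$$\Gamma+\eta I\preceq\Gamma_0\preceq C(1+\eta\rho)\Gamma,\qquad\max_j(\Gamma_0)_{jj}\le C.\tag{5}$$

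*Proof. Centering.* Let $\widehat\mu_j$ be the average of the $N_j$ observed values of coordinate $j$ in the first batch. Some $N_j$ vanishes with probability at most $d\eta^N\le d/(pN)$. For the analysis, use the average of all $N$ underlying values in that case.

The averaging weights are independent across coordinates, and each has mean $1/N$ by symmetry. Consequently,
$$\mathbb E\,\nu\nu^\top=\frac\Sigma N+\mathbb E\Big[\mathbf 1_{N_1>0}\frac{N-N_1}{NN_1}\Big]\operatorname{diag}(\Sigma)\preceq\frac{\Sigma+2\theta\operatorname{diag}(\Sigma)}N$$
by Lemma A.5. Since $\operatorname{tr}(\Sigma^{-1}\operatorname{diag}\Sigma)\le\rho d$, we obtain $\mathbb E[1\wedge\zeta]\le3\kappa d/N$.

Work on the event $\zeta\le1$, where $\Sigma\preceq\Gamma\preceq2\Sigma$. A new centered observation $Z=X-\widehat\mu$ is Gaussian with second moment matrix $\Gamma$.

*Rescaling.* Let $s_j$ be the average of $Z_j^2\mathbf 1_{j\in T}/p$ over the second batch. By Chebyshev's inequality, all the ratios $s_j/\Gamma_{jj}$ lie in $[1/2,3/2]$ with probability at least $1-12d/(pN)$. Dividing the data by $(2\max_js_j)^{1/2}$ then gives
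$$1/3\le\max_j\Gamma_{jj}\le1,\qquad\lambda_{\min}(\Gamma)\ge1/(6\rho).\tag{6}$$

*The matrix $\Gamma_0$.* For one observation, set $G_{jk}=Z_jZ_k\mathbf 1_{j,k\in T}/\pi(j,k\in T)$. Fix $a\in\mathbb R^d$, and put $u_j=a_jZ_j$ and $\xi_j=\mathbf 1_{j\in T}/p-1$. Then
$$a^\top(G-\Gamma)a=\big(\langle a,Z\rangle^2-\|a\|_\Gamma^2\big)+2\langle a,Z\rangle\sum_j\xi_ju_j+\sum_{j\ne k}\xi_j\xi_ku_ju_k-\sum_j\xi_ju_j^2 .$$
The $\xi_j$ are independent and centered, with variance $\theta$ and $\mathbb E|\xi_j|=2\eta$. The first three terms are centered. By Lemma A.4 and (6), their variances are at most
$$2\|a\|_\Gamma^4,\qquad12\theta\|a\|_\Gamma^2\|a\|^2,\qquad6\theta^2\|a\|^4 .$$
Their sum thus has standard deviation $O(\|a\|^2_{\Gamma+\eta I}/p)$. The last term has mean absolute value at most $2\eta\|a\|^2$.

Hence the average $\bar G$ over a block of $\lceil C/p^2\rceil$ observations satisfies
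$$\mathbb E|a^\top(\bar G-\Gamma)a|\le\|a\|_\Gamma^2/40+3\eta\|a\|^2 .$$
By Markov's inequality, a block exceeds ten times this bound with probability at most $1/10$.

The third batch contains at least $cp^2N\ge Cd$ blocks. As $a$ varies, the upward and downward exceedance events form classes of VC dimension $O(d)$. By Lemma A.1, with probability at least $1-2e^{-cp^2N}$, each such event occurs in fewer than half of the blocks. The median $\mathrm{med}(a)$ of the values $a^\top\bar Ga$ then satisfies
$$|\mathrm{med}(a)-\|a\|_\Gamma^2|\le\|a\|_\Gamma^2/4+30\eta\|a\|^2\quad\text{for all }a.\tag{7}$$
The failure probability is $O(1/(p^2N))$, which is $O(\delta)$ because $1/p\le\kappa$.

Choose any $\Gamma'\succeq0$ that satisfies (7) in place of $\Gamma$. Then $\Gamma\preceq\frac53\Gamma'+80\eta I$, and the same holds with $\Gamma$ and $\Gamma'$ exchanged. So $\Gamma_0=2\Gamma'+81\eta I$ lies between $\Gamma+\eta I$ and $C(\Gamma+\eta I)$. With (6), this gives (5). □

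In Appendices C.2–C.4, we condition on the first three batches and assume that $\zeta\le1$ and (5) hold.

### C.2 Multiplying two estimators that share a mask

**Lemma C.2.** *Let $a\in\mathbb R^d$. Let $b_T\in\mathbb R^T$ be any family of vectors, and set $b=\mathbb E_\pi b_T$. There is a statistic $\psi(Z_T,T)$, determined by $a$, $(b_T)$, $\Gamma_0$ and $\eta$, such that*
$$\mathbb E\psi=a^\top\Gamma b,\qquad\mathbb E\psi^2\lesssim p^{-1}\|a\|_{\Gamma_0}^2\ \mathbb E_\pi\|b_T\|_\Gamma^2 .$$

*Proof.* Let $\Omega=\Gamma_0+I$. Then $\Omega\succeq\Gamma$, $\Omega\succeq I$ and $\Omega_{jj}\le C$. Let $P_T$ be the $\Omega$-orthogonal projection onto $\mathbb R^T$. For $j\notin T$, let $r_{j,T}=e_j-P_Te_j$, where $e_j$ is the $j$-th canonical vector. Then $r_{j,T}\in\mathbb R^{T\cup j}$, and
$$a=P_Ta+\sum_{j\notin T}a_jr_{j,T}.\tag{8}$$
Since $\pi$ is a product measure, every function $\varphi$ satisfies
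$$\theta\,\mathbb E_\pi[\mathbf 1_{j\in T}\,\varphi(T\setminus j)]=\mathbb E_\pi[\mathbf 1_{j\notin T}\,\varphi(T)].\tag{9}$$

*Step 1: restriction to patterns that approximate $a$ well.* The quantity $Q_T=\|a-P_Ta\|_\Omega^2$ is nonincreasing in $T$ and is at most $\|a_{T^c}\|_\Omega^2$. Hence
$$\mathbb E_\pi Q_T\le\eta^2\|a\|_\Omega^2+C\eta\|a\|^2\lesssim\|a\|_{\Gamma_0}^2 .$$
The family $\mathcal A=\{T:Q_T\le2\mathbb E_\pi Q_T\}$ is closed under supersets, and $\pi(\mathcal A)\ge1/2$. Using the coupling of Lemma A.3, replace $b_T$ by
$$\frac{\mathbf 1_{T\in\mathcal A}}{\pi(\mathcal A)}\,\mathbb E[b_S\mid S'=T]\in\mathbb R^T .$$
This preserves the mean $b$. By Jensen's inequality, it at most doubles $\mathbb E_\pi\|b_T\|_\Gamma^2$. We may therefore assume that
$$b_T\ne0\quad\Longrightarrow\quad\|P_Ta\|_\Gamma\le\|a\|_\Gamma+\sqrt{Q_T}\lesssim\|a\|_{\Gamma_0}.\tag{10}$$
Write $\Lambda=\mathbb E_\pi\|b_T\|_\Gamma^2$.

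*Step 2: the statistic.* Define
$$\psi=\langle P_Ta,Z\rangle\langle b_T,Z\rangle+Z^\top B_TZ,\qquad B_T=\theta\sum_{j\in T}a_j\,r_{j,T\setminus j}\,b_{T\setminus j}^\top .$$
It uses only $Z_T$ and $T$. By (9) and (8), $\mathbb E_\pi\psi=\langle a,Z\rangle\langle b,Z\rangle$, so $\psi$ is unbiased.

By (10) and Lemma A.4, the first term of $\psi$ has second moment $O(\|a\|_{\Gamma_0}^2\Lambda)$. Also, $\theta\|a\|^2\le p^{-1}\|a\|_{\Gamma_0}^2$. By Lemma A.4 again, it remains to show that
$$\mathbb E_\pi\|\Gamma^{1/2}B_T\Gamma^{1/2}\|_F^2+\mathbb E_\pi\operatorname{tr}(B_T\Gamma)^2\lesssim\theta\|a\|^2\Lambda.\tag{11}$$

*Step 3: two matrix bounds.* Fix $T$, and let $K=\Omega_T^{-1}$. Then $\|K\|\le1$ and $1/K_{jj}\le\Omega_{jj}\le C$. Moreover, $r_{j,T\setminus j}=Ke_j/K_{jj}$ for $j\in T$. The $\Omega$-Gram matrix $H^T$ of these vectors has entries $K_{jk}/(K_{jj}K_{kk})$, so $\|H^T\|\le C$.

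Define a second matrix $E^T$, with zero diagonal, by
$$E^T_{jk}=\langle r_{j,T\setminus\{j,k\}},\,r_{k,T\setminus\{j,k\}}\rangle_\Omega\qquad(j\ne k\in T).$$
By the Schur complement formula, the Gram matrix of these two residuals is the inverse of the $\{j,k\}$ block of $K$. Its determinant $(K_{jj}K_{kk}-K_{jk}^2)^{-1}$ is at most $\Omega_{jj}\Omega_{kk}\le C$. Therefore
$$E^T_{jk}=\frac{-K_{jk}}{K_{jj}K_{kk}-K_{jk}^2}=-H^T_{jk}-\frac{K_{jk}^3}{K_{jj}K_{kk}(K_{jj}K_{kk}-K_{jk}^2)} .$$
The last fraction has absolute value at most $CK_{jk}^2$, and $\sum_kK_{jk}^2\le1$. These fractions thus form a symmetric matrix with bounded absolute row sums. The off-diagonal part of $H^T$ also has bounded norm, so $\|E^T\|\le C$.

*Step 4: the Frobenius term.* Using $\Gamma\preceq\Omega$, the bound on $H^T$, and (9),
$$\mathbb E_\pi\|\Gamma^{1/2}B_T\Gamma^{1/2}\|_F^2\lesssim\theta^2\,\mathbb E_\pi\sum_{j\in T}a_j^2\|b_{T\setminus j}\|_\Gamma^2\le\theta\|a\|^2\Lambda .$$

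*Step 5: the trace term.* Set
$$f(T)=\operatorname{tr}(B_T\Gamma),\qquad g_T=\sum_{j\notin T}a_jf(T\cup j)\,r_{j,T}.$$
Expanding one factor $f$ and applying (9) gives
$$\mathbb E_\pi f^2=\mathbb E_\pi\langle g_T,b_T\rangle_\Gamma\le\big(\Lambda\,\mathbb E_\pi\|g_T\|_\Omega^2\big)^{1/2}.\tag{12}$$
Now expand $\|g_T\|_\Omega^2$. Since $\|r_{j,T}\|_\Omega^2\le C$, identity (9) bounds the expected diagonal terms by $C\theta\|a\|^2\mathbb E_\pi f^2$. Applying (9) twice, the expected off-diagonal terms equal
$$\theta^2\,\mathbb E_\pi\sum_{j\ne k\in T}\big(a_jf(T\setminus j)\big)\,E^T_{jk}\,\big(a_kf(T\setminus k)\big).$$
By Step 3 and (9), this is at most
$$C\theta^2\,\mathbb E_\pi\sum_{j\in T}a_j^2f(T\setminus j)^2\le C\theta\|a\|^2\,\mathbb E_\pi f^2 .$$
Substituting in (12) gives $\mathbb E_\pi f^2\lesssim\theta\|a\|^2\Lambda$. This proves (11). □

### C.3 One round of refinement

**Lemma C.3.** *Let $0<\tau\le1$, let $x\ge1$ be an integer, and let $m\ge C(d+x)$. Suppose that known matrices $U_T$ satisfy*
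$$\tau\Gamma_{0,T}\preceq U_T\preceq2\Gamma_{0,T}\quad\text{for all }T.\tag{13}$$
*There are known numbers $\varepsilon_T$ with*
$$\mathbb E_\pi\varepsilon_T^2\lesssim\frac1{p\tau m}\Big(d+\frac x{p\tau}\Big),\tag{14}$$
*and estimators $0\preceq\widehat\Gamma_T\preceq\Gamma_{0,T}$ based on $m$ new observations, with the following property. If*
$$\pi\{T:\Gamma_T\not\preceq U_T\}\le p\tau^2,\tag{15}$$
*then each pattern $S$ satisfies, with probability at least $1-e^{-x}$,*
$$-\varepsilon_SU_S\preceq\widehat\Gamma_S-\Gamma_S\preceq\varepsilon_SU_S.\tag{16}$$

*Proof. Step 1: the weights.* Set $W_T=U_T^{-1}$ and $\Pi=\mathbb E_\pi W_T$. For all $z,a\in\mathbb R^d$,
$$z^\top W_Tz\ge2\langle z,a_T/p\rangle-\|a_T/p\|_{U_T}^2 .$$
By (13) and (5), the mean of $\|a_T/p\|_{U_T}^2$ is at most $2\|a\|_{\Gamma_0}^2+C\theta\|a\|^2\le Cp^{-1}\|a\|_{\Gamma_0}^2$. Averaging over $T$ and optimizing over $a$ gives $\Pi\succeq cp\,\Gamma_0^{-1}$. Thus
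$$V:=\Pi^{-1}\preceq Cp^{-1}\Gamma_0.\tag{17}$$

If $\Gamma_T\preceq U_T$, then $W_T\Gamma W_T\preceq W_T$. For every $T$, (13) gives
$$W_T\Gamma W_T\preceq\tau^{-1}W_T\preceq\tau^{-2}\Gamma_{0,T}^{-1}\preceq\tau^{-2}\Gamma_0^{-1}.$$
Under (15), it follows that $\mathbb E_\pi[W_T\Gamma W_T]\preceq\Pi+p\Gamma_0^{-1}\preceq C\Pi$.

For $b\in\mathbb R^d$, the vectors $b_T=W_TVb$ have mean $b$ and satisfy $\mathbb E_\pi\|b_T\|_\Gamma^2\lesssim\|b\|_V^2$. Lemma C.2 therefore gives an unbiased statistic for $a^\top\Gamma b$ with
$$\mathbb E\psi^2\lesssim p^{-1}\|a\|_{\Gamma_0}^2\|b\|_V^2.\tag{18}$$

*Step 2: a basis for the test pattern.* Fix $S\ne\emptyset$, and equip $\mathbb R^S$ with the inner product defined by $U_S$. Choose an orthonormal basis $(u_k)$ that diagonalizes the quadratic form $V$, with values $\beta_1\ge\beta_2\ge\cdots$. Since $W_S=\sum_ku_ku_k^\top$, (13) and (17) give
$$\sum_k\beta_k=\operatorname{tr}(VW_S),\qquad\beta_1\lesssim\frac1{p\tau}.$$
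Let $\mathcal H_0$ be the span of the $u_k$ with $k\le x$, and set $\bar\beta_0=\beta_1$. For $i\ge1$ with $2^{i-1}x<|S|$, let $\mathcal H_i$ be the span of the $u_k$ with $2^{i-1}x<k\le2^ix$, and set $\bar\beta_i=\beta_{2^{i-1}x}$. By monotonicity of the $\beta_k$,
$$\sum_i2^ix\,\bar\beta_i\le x\beta_1+4\operatorname{tr}(VW_S).\tag{19}$$

*Step 3: estimation of the upper triangular blocks.* For each $i$, take $1/4$-nets of the unit spheres of $\mathcal H_0\oplus\dots\oplus\mathcal H_i$ and of $\mathcal H_i$, each with at most $9^{2^ix}$ points. Let $a$ belong to the first net and $b$ to the second. The bound (18) is then $O(\bar\beta_i/(p\tau))$.

Apply Lemma A.2 to each pair with $y=7\cdot2^ix$. This is allowed because $y\le14(d+x)$. With probability at least
$$1-\sum_{i\ge0}81^{2^ix}e^{-7\cdot2^ix}\ge1-e^{-x},$$
every value $a^\top\Gamma b$ at every level $i$ is estimated within
$$\Delta_i=C\sqrt{\frac{2^ix\,\bar\beta_i}{p\tau m}} .$$

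Choose a symmetric matrix $0\preceq\widehat\Gamma_S\preceq\Gamma_{0,S}$ that matches all these estimates within their tolerances. If none exists, choose $0$. On the event above, $\Gamma_S$ is feasible, so such a matrix exists.

Let $A$ be the matrix of the form $\widehat\Gamma_S-\Gamma_S$ in the basis $(u_k)$. Let $A_i$ be its block with rows in $\mathcal H_0\oplus\dots\oplus\mathcal H_i$ and columns in $\mathcal H_i$. This block is bounded by $2\Delta_i$ on the nets, so $\|A_i\|\le4\Delta_i$. The block upper triangular part of $A$ has squared norm at most $\sum_i\|A_i\|^2$. By symmetry of $A$,
$$\|A\|\le\varepsilon_S:=12\Big(\sum_i\Delta_i^2\Big)^{1/2},$$
which is (16). Set $\varepsilon_\emptyset=0$. Finally, (14) follows from (19) and $\mathbb E_\pi\operatorname{tr}(VW_T)=\operatorname{tr}(V\Pi)=d$. □

### C.4 Proof of Proposition 3.3

Let $J$ be the smallest nonnegative integer with $2^J\ge1+\eta\rho$, so that $2^J/p\le4\kappa$. For $s=0,\dots,J$, set
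$$\tau_s=2^{-s},\qquad m_s=\big\lfloor2^{-(J-s)/2}N/4\big\rfloor,\qquad x=\lceil3\log(N/d)\rceil .$$
We have $\sum_sm_s\le N$. Since $\delta\le c$, we also have $m_s\ge C(d+x)$ and $\kappa^2e^{-x}\le d/N$.

Start from $U_T^0=\Gamma_{0,T}$. In round $s$, apply Lemma C.3 to $(U_T^s)$ and $\tau_s$, using $m_s$ new observations from the fourth batch. This gives $\widehat\Gamma_T^s$ and $\varepsilon_T^s$. For $s<J$, set
$$U_T^{s+1}=\begin{cases}\widehat\Gamma_T^s+\frac18U_T^s+\tau_{s+1}\Gamma_{0,T}&\text{if }\varepsilon_T^s\le1/8,\\[2pt]\Gamma_{0,T}&\text{otherwise.}\end{cases}$$
Condition (13) is preserved in both cases. The output is $\widehat\Sigma_T=\widehat\Gamma_T^J$, converted back to the original units.

*Validity of the rounds.* Condition (15) holds in round $0$. A pattern can have $\Gamma_T\not\preceq U_T^{s+1}$ only if (16) fails for it in round $s$. Conditionally on the past, if (15) holds in round $s$, the expected $\pi$-measure of such patterns is at most $e^{-x}$. By Markov's inequality, (15) holds in all rounds except with probability
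$$\sum_{s=1}^J\frac{e^{-x}}{p\tau_s^2}\lesssim\kappa^2e^{-x}\le\delta .$$

*Accuracy on a new pattern.* Draw $T\sim\pi$ independently of the data. By the preceding bound and Lemma C.3, (16) holds for $T$ in all rounds, except with probability $O(\delta)+(J+1)e^{-x}\lesssim\delta$. Also, (14) gives
$$\sum_{s=0}^J\mathbb E_\pi(\varepsilon_T^s)^2\lesssim\sum_{s=0}^J2^{-(J-s)/2}\,\frac{\kappa(d+\kappa x)}N\lesssim\delta.\tag{20}$$
Hence all the $\varepsilon_T^s$ are at most $1/8$, except with probability $O(\delta)$.

Outside these exceptional events,
$$U_T^{s+1}\preceq\Gamma_T+\tfrac14U_T^s+\tau_{s+1}\Gamma_{0,T}.$$
By induction, $U_T^s\preceq2(\Gamma_T+\tau_s\Gamma_{0,T})$. By (5) and the choice of $J$, this gives $U_T^J\preceq C\Gamma_T$. Since $0\preceq\Gamma-\Sigma\preceq\zeta\Sigma$ and $\zeta\le1$, (16) yields
$$\mathrm{err}_T\le C\varepsilon_T^J+\zeta .$$
Square this inequality, use (20) and Lemma C.1, and add the probabilities of the exceptional events. □

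### C.5 Proof of Theorem 3.4

Let $N=\lfloor n/20\rfloor$. With probability $1-O(1/n)$, the first half of the sample contains $4N$ points of class $1$. Conditionally on the labels, apply Proposition 3.3 to these points. Replace any singular $\widehat\Sigma_T$ by the identity, which does not increase $1\wedge\mathrm{err}_T^2$.

On the second half of the sample, let $\widehat h$ minimize the empirical classification error over the classifiers
$$h_{w,z}(x_T,T)=\operatorname{sign}\big(w_T^\top\widehat\Sigma_T^{-1}(x_T-z_T)\big),\qquad(w,z)\in\mathbb R^{2d}.$$
By Lemma A.1, this class has VC dimension $O(d)$. Therefore
$$\mathbb EL(\widehat h)\le\mathbb EL(h^\circ)+C\sqrt{d/n},$$
where $h^\circ$ corresponds to $w=\mu_1-\mu_{-1}$ and $z=(\mu_1+\mu_{-1})/2$. If $\Sigma$ is known, one can take $\widehat\Sigma_T=\Sigma_T$, and then $h^\circ=h^\star$.

It remains to bound the excess risk of $h^\circ$. Fix $T$ with $\epsilon:=\mathrm{err}_T\le1/2$, and set
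$$u=\tfrac12\Sigma_T^{-1/2}(\mu_1-\mu_{-1})_T,\qquad v=\Sigma_T^{1/2}\widehat\Sigma_T^{-1}\Sigma_T^{1/2}u .$$
If $u=0$, the conditional excess risk is zero. Otherwise, the conditional risks of $h^\circ$ and $h^\star$ are $\Phi(-\langle u,v\rangle/\|v\|)$ and $\Phi(-\|u\|)$. Since $\|u-v\|\le\epsilon\|v\|$, the cosine of the angle between $u$ and $v$ is at least $\sqrt{1-\epsilon^2}\ge1-\epsilon^2$. The conditional excess risk is thus at most
$$\Phi\big(-(1-\epsilon^2)\|u\|\big)-\Phi(-\|u\|)\le\epsilon^2\|u\|\,\Phi'(3\|u\|/4)\lesssim\epsilon^2 .$$
When $\epsilon>1/2$, we bound it by $1$. Proposition 3.3 now gives
$$\mathbb EL(\widehat h)-L(h^\star)\lesssim\sqrt{d/n}+\delta .$$
Finally, $\log(N/d)\le4\log\kappa+2\kappa^{-2}\sqrt{N/d}$, so that $\delta\lesssim\kappa(d+\kappa\log\kappa)/n+\sqrt{d/n}$. □

## D Proofs of Sections 3.1 and 3.4

**Proof of Theorem 3.1.** We have $\kappa\le\rho/p$ and $\log\kappa\le\log(1+\eta\rho)+1/p$. Assumption 4 therefore implies $\kappa\log\kappa\lesssim d$. When $p^2n\ge Cd$, Theorem 3.4 gives
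$$\mathcal R_n\lesssim\sqrt{d/n}+\theta\rho d/n.\tag{21}$$
We always have $\mathcal R_n\le1$.

In case 1, $p\ge1-\eta_0$. If $p^2n<Cd$, the claimed rate is bounded below by a constant depending only on $\eta_0$, so the upper bound is trivial. Otherwise (21) applies. The lower bound follows from Theorem 3.2 and the inequality $1\wedge\sqrt t\ge1\wedge t$.

In case 2, (21) applies. Since $p^2n\ge\eta\rho d$, the inner minimum in Theorem 3.2 equals $\eta\rho d/(pn)$, and the two bounds match. □

**Proof of Corollary 3.5.** For every $\eta$ in the stated range, $p^2n\ge\rho d\ge Cd$ and $p^2d\ge\rho d^2/n\ge c^{-1}\rho\log\rho$. Hence Assumption 4 and (21) hold. Since $\theta\rho d/n\le\rho d/(pn)\le\sqrt{\rho d/n}$, this proves the upper bound. For the lower bound, apply Theorem 3.2 with $\eta=1-\sqrt{\rho d/n}\ge1/2$. □
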